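# ERASING ONE BEHAVIOR CAN DAMAGE ALL OTHERS: THE SPARSEST FAITHFUL DECOMPOSITIONS FOR I.I.D. INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter decomposition seeks gated rank-one components that are faithful under masking and rarely active. A recent theorem shows that on uniform random signs every sparsest decomposition pairs coordinates, so that erasing one behavior damages a second. We solve this problem for every i.i.d. input law with finite variance, in every dimension $d$ and at every capacity. The obstruction occurs exactly when two coordinates agree more often than one coordinate vanishes. Pairing then requires a symmetry of the law. Without that symmetry, every optimum links all behaviors in a spanning tree, and erasing any one of them damages every other. For inputs of mean $\nu$ and variance $\sigma^2$, the total preactivation damage is at least $(d-1)\nu^2+\sigma^2(\sqrt d-1)$, which cannot in general be raised by more than $\sigma^2$. A second theorem drops optimality: the number of behaviors that can be erased nearly selectively is at most a constant times the excess gate count. For symmetric laws we find the exact number of gates that each erasable behavior costs. A third theorem treats ReLU heads, which the earlier result excludes.

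## 1 INTRODUCTION

Parameter decomposition splits a weight matrix into components and learns, for each input, which of them may be masked (Braun et al., 2025; Bushnaq et al., 2025; 2026). One would like to remove a behavior by rescaling these components. Anonymous (2027, Theorem 1) proved that the sparsity objective can rule this out. For the identity matrix on uniform signs, the least expected gate count is $d/2$, every optimal component reads some $e_j\pm e_k$, and erasing a behavior erases a partner. That theorem concerns one input law, exact optima, and heads with nonzero derivative. We go beyond each of these restrictions.

Theorem 1 treats all i.i.d. laws with finite variance and contains the earlier theorem. It shows that the damage to a single partner is special to symmetric inputs. An arbitrarily small bias in the signs spreads the damage to all $d-1$ other behaviors and makes its total unbounded in $d$. The theorem also settles the sparse-activity model whose optima were left undetermined in Remark 1 of that paper (Corollary 1). Theorem 2 covers every faithful decomposition, optimal or not. On uniform signs, a gate count within a factor $1+\xi$ of the minimum leaves all but $8\xi d$ behaviors with a constant editing error. Theorem 3 establishes the obstruction for ReLU, where the minimum at capacity $d$ is $3d/8$ for even $d$.

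**Scope.** The target is the identity matrix and faithfulness is exact. Edit coefficients are arbitrary real numbers throughout. We measure errors before the nonlinearity, and convert them to output errors in Section 2 and Corollary 2.

## 2 SETUP: INPUT LAWS, GATES, AND CONTROL COSTS

**Task.** Let $d\ge2$. The entries of $X\in\mathbb R^d$ are i.i.d. with law $\mu$, mean $\nu$ and variance $0<\sigma^2<\infty$. Behavior $j$ is $\phi_j(X_j)$. Put
$$a=\Pr[X_1=0],\qquad q=\Pr[X_1=X_2]=\sum_t\mu\{t\}^2,\qquad \rho(v)=\Pr[v^\top X=0].$$
Both $a$ and $q$ are below one. We say that $\mu$ has *symmetric point masses* if $\mu\{t\}=\mu\{-t\}$ for all $t$. Let $\rho_*$ be the maximum of $\rho(v)$ over $v^\top\mathbf 1\ne0$, which exists by Lemma 1. Except in Section 5, we assume:

> **(NF)** For $\mu$-almost every $t$, no $\phi_j$ is constant on a nondegenerate interval containing $t$.

GELU and SiLU satisfy (NF) for every $\mu$. On signs, (NF) follows from the earlier hypothesis $\phi_j'(\pm1)\neq0$.

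**Atoms, gates, and faithfulness.** We use the model of Anonymous (2027). A dictionary of capacity $C\ge d$ consists of at most $C$ nonzero atoms $A_i=u_iv_i^\top$ with $\sum_iA_i=I_d$. The vector $v_i$, defined up to scale, is the *read* of atom $i$. Measurable gates $g_i(x)\in[0,1]$ are *faithful* if, for almost every $x$,
$$\phi_j\Big(\big(\textstyle\sum_i m_iA_ix\big)_j\Big)=\phi_j(x_j)\quad\text{for all } j\text{ and all } m_i\in[g_i(x),1].$$
The cost is $G=\mathbb E\,\#\{i:g_i(X)>0\}$, and $G_*$ is its minimum over faithful decompositions. A dictionary with exactly $d$ atoms is a *basis*. Any $d$ linearly independent reads determine a unique basis.

**Edits and metrics.** An edit is $W'=I_d-\sum_iw_iA_i$ with real $w_i$. Write $W'_j$ for row $j$. The erasure error of behavior $j$, the preservation error of behavior $k$, and the best total error for target $j$ are
$$R_j=\mathbb E(W_j'X)^2,\qquad P_k=\mathbb E(W'_kX-X_k)^2,\qquad D_j=\min_w\Big(R_j+\sum_{k\ne j}P_k\Big).$$
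Behavior $j$ is *selectively erasable* if $D_j=0$.

The corresponding output errors are $\mathbb E\phi_j(W_j'X)^2$ and $\mathbb E(\phi_k(W'_kX)-\phi_k(X_k))^2$. For heads with $\phi(0)=0$ there are two conversions.

- If $|\phi(t)-\phi(t')|\ge\alpha|t-t'|$, the output errors are at least $\alpha^2R_j$ and $\alpha^2P_k$.
- If $\mu$ is symmetric and $\phi(t)-\phi(-t)=t$, as for GELU, SiLU and ReLU, they are at least $R_j/4$ and $P_k/4$. This is Lemma 1 of Anonymous (2027), and follows from $\mathbb E(h(X)-h(-X))^2\le4\mathbb Eh(X)^2$.

## 3 THE OPTIMA ARE COORDINATES, PAIRS, OR SPANNING TREES

**Theorem 1** (Optima and erasure cost for every law). *Let $C\ge d\ge2$ and assume (NF).*

*(i) If $a\ge q$, then $G_*=d(1-a)$. The coordinate basis $A_j=e_je_j^\top$ is optimal and makes every behavior selectively erasable. If $a>q$, it is the only optimal dictionary.*

*(ii) If $a<q$ and the point masses are symmetric, then $G_*=d(1-q)$. The optimal dictionaries are exactly the bases whose reads all have the form $e_j\pm e_k$, $j\ne k$. At every optimum, each $j$ has a partner $k\neq j$ such that every edit satisfies*
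$$\sqrt{R_j}+\sqrt{P_k}\ge\sigma/\sqrt2.\tag{1}$$
*Moreover, $R_j=0$ forces $W'_k=0$ for some $k\ne j$.*

*(iii) If $a<q$ and the point masses are not symmetric, then $G_*=(d-1)(1-q)+1-\rho_*$. The optimal dictionaries are exactly the bases with reads $e_j-e_k$ along the edges of a spanning tree on $\{1,\dots,d\}$, and one further read $v$ with $v^\top\mathbf 1\ne0$ and $\rho(v)=\rho_*$. At every optimum, for every edit and **all** $j\ne k$,*
$$\sqrt{R_j}+\sqrt{P_k}\ \ge\ \sqrt{\nu^2+\frac{\sigma^2}{1+\operatorname{dist}(j,k)}},\tag{2}$$
*where distance is measured in the tree. If $R_j=0$, then*
$$\sum_{k\ne j}P_k\ \ge\ (d-1)\nu^2+\sigma^2(\sqrt d-1).\tag{3}$$
*When $\rho_*=a$, some optimum has an edit with $R_1=0$ and $\sum_{k\neq1}P_k\le(d-1)\nu^2+\sigma^2\sqrt d$.*

Appendix A contains the proof. Uniform signs have $a=0$, $q=\frac12$ and $\sigma=1$, so part (ii) and the factor $\frac14$ recover Theorem 1 of Anonymous (2027). For even $d$, its sum/difference basis erases a behavior with total damage $1$. Signs with any nonzero bias fall under part (iii), where no optimum keeps the damage bounded as $d$ grows.

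The condition $\rho_*=a$ holds, for example, when $\mu$ has exactly one point mass and it lies away from zero. In that case both numbers are zero.

### 3.1 THE ACTIVITY THRESHOLD

**Corollary 1** (Sparse activity). *Let $X_j=0$ with probability $1-\pi$, where $0<\pi<1$. Otherwise draw $X_j$ from a law $\lambda$ with $\lambda\{0\}=0$, and put $\kappa=\sum_t\lambda\{t\}^2$. If $\pi<1/(1+\kappa)$, the coordinate basis is the only optimal dictionary. If $\pi>1/(1+\kappa)$, no behavior is selectively erasable at any optimum.*

*Proof.* Here $q-a=\pi^2\kappa-\pi(1-\pi)$. Apply Theorem 1. ∎

For active values uniform on $\{\pm1\}$, the threshold is $2/3$. Anonymous (2027, Remark 1) found this number by comparing two kinds of read, and Corollary 1 shows that it governs the global optima. For features in $\{0,1\}$, the threshold is $1/2$. Above it the optima are trees, and an exact erasure gives $P_k\ge\pi^2$ for every other behavior.

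### 3.2 OUTPUT DAMAGE ON BIASED SIGNS

Neither conversion in Section 2 applies to GELU or SiLU on asymmetric inputs. The damage to every behavior nevertheless reaches the outputs.

**Corollary 2** (Every other head is damaged). *Let $X_j=1$ with probability $p\in(0,1)$ and $X_j=-1$ otherwise. Let all heads equal $\phi\in\{\mathrm{GELU},\mathrm{SiLU}\}$. Suppose $\phi(-p/(1-p))\ne\phi(-1)$, which excludes $p=\frac12$ and at most one other value. There is $c=c(p,\phi)>0$ such that, for all $d$ and $C$, every optimum, every edit and all $j\ne k$,*
$$\mathbb E\,\phi(W_j'X)^2+\mathbb E\big(\phi(W'_kX)-\phi(X_k)\big)^2\ge c.$$

The proof is in Appendix B. Erasing one head to output error $c/2$ thus costs at least $c(d-1)/2$ on the others.

## 4 DECOMPOSITIONS THAT ARE NOT OPTIMAL

A nonoptimal dictionary may contain extra atoms, and an edit may give them huge coefficients. The next theorem limits what such atoms can achieve. Put $\theta=\sum_t\min(t^2,1)\,\mu\{t\}^2$, which is positive when $a<q$.

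**Theorem 2** (Stability and the price of control). *Assume (NF) and $a<q$. Consider any faithful decomposition, of any capacity, with cost $G$.*

*(i) There is a constant $K$, depending only on $\mu$, such that*
$$\sum_{j=1}^d\big[\theta/2-D_j\big]_+\le K\,(G-G_*).$$
*On uniform signs, $\sum_j[\frac14-D_j]_+\le2G-d$.*

*(ii) If $s<d$ behaviors are selectively erasable, then*
$$G\ge G_*+s(q-a).$$
*With symmetric point masses this also holds for $s=d$, and equality is attained for every $s\ne d-1$.*

The proof is in Appendix C. Take uniform signs, GELU or SiLU heads, and $G\le(1+\xi)d/2$. By (i), at most $8\xi d$ behaviors have $D_j<\frac18$. For every other target, each edit has total output error at least $\frac1{32}$. By (ii), each selectively erasable behavior costs half a gate, and this rate is achieved. Hence the linear dependence on $G-G_*$ in (i) is necessary.

## 5 RELU HEADS

ReLU is flat on negative inputs. An atom can therefore act on an input and still have a zero gate, so its cost depends on what it writes as well as what it reads.

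**Theorem 3** (ReLU). *Let $X$ be uniform on $\{\pm1\}^d$, let all heads be ReLU, and put $G_0=\frac d2-\frac14\lfloor d/2\rfloor$.*

*(i) If $C=d$, then $G_*=G_0$. Every optimum contains atoms $\frac12(e_j+e_k)(e_j+e_k)^\top$ on $\lfloor d/2\rfloor$ disjoint pairs. For each such pair, in either order, every edit satisfies (1) with $\sigma=1$, and $R_j=0$ forces $W'_k=0$.*

*(ii) For every $C\ge d$, we have $G_*\le G_0$, and every faithful decomposition satisfies $\sum_jD_j\ge d-2G$. In particular, every optimum has $\sum_jD_j\ge\frac12\lfloor d/2\rfloor$.*

The proof is in Appendix D. For odd $d$, the optimum constructed there leaves its one unpaired behavior selectively erasable.

## 6 RELATED WORK

**Parameter decomposition.** The objective abstracts those of Braun et al. (2025) and Bushnaq et al. (2025; 2026). Vigouroux & Sharkey (2026) use such components for editing. The closest work is Anonymous (2027). From it we take the model, the reduction from gates to nonzero reads, and the eigenvector argument for a paired basis. Its Theorem 2 allows small noise and inexact faithfulness, and bounds the average damage of bounded edits. Our Theorem 2 needs exact faithfulness, but it counts individual behaviors and allows unbounded edits. Our Theorem 3(ii) adapts the rank argument behind that result.

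**Cancellation of random sums.** The inequality $\rho(v)\le q$ for reads with at least two nonzero entries is known for discrete laws (Juškevičius & Kurauskas, 2019). The competition among $e_j$, $e_j-e_k$ and $e_j+e_k$ also governs the singularity of discrete random matrices. Jain et al. (2020) prove sharp anticoncentration estimates in that setting, where the thresholds $1/2$ and $2/3$ appear too. We make no novelty claim for Lemma 2 and prove it for completeness. Our contribution is the resulting classification of decompositions and the analysis of their edits.

**Sparsity, independence and rank.** Sufficiently sparse coefficients identify a dictionary (Spielman et al., 2012), but the sparsest basis need not be the independent one (Bénichou & Saito, 2001). These works do not consider coefficient edits. The proof of Theorem 2(ii) uses the substitution method from the theory of tensor rank (Bürgisser et al., 1997).

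## 7 LIMITATIONS AND CONCLUSION

For i.i.d. inputs, the comparison of $a$ with $q$ decides whether the sparsest faithful decompositions can give selective control. When they cannot, asymmetry of the point masses forces every erasure to reach all other behaviors. We do not treat dependent coordinates, finite penalties or training dynamics. For laws without point masses all bases tie, so the exact objective expresses no preference. The constant in Corollary 2 is not explicit. For ReLU with $C>d$, we prove the obstruction only on average over targets and do not determine $G_*$.

## A PROOF OF THE CLASSIFICATION

**Proof idea.** An optimum uses the $d$ independent reads that vanish most often. Without symmetry, the best reads are differences. These span only $\mathbf 1^\perp$, so $d-1$ of them must form a spanning tree. An edit changes adjacent rows in nearly the same way, and its error accumulates along the paths of the tree.

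**Lemma 1** (Attainment). *For any random vector $Y\in\mathbb R^n$ and any nonempty $\mathcal V\subseteq\mathbb R^n$, the supremum of $\Pr[v^\top Y=0]$ over $v\in\mathcal V$ is attained.*

*Proof.* Take a maximizing sequence $(v_l)$. Let $H$ be a subspace of least dimension that contains $v_l$ for infinitely many $l$, and keep only those terms. If $y\notin H^\perp$, then $H\cap y^\perp$ is a proper subspace of $H$, so $v_l^\top y=0$ for only finitely many $l$. By dominated convergence the supremum equals $\Pr[Y\in H^\perp]$. Every retained $v_l$ achieves at least this value. ∎

Call a read *cheap* if it is proportional to some $e_j-e_k$ with $j\neq k$. When the point masses are symmetric, reads proportional to $e_j+e_k$ are also cheap.

**Lemma 2** (Cancellation). *If $v$ has at least two nonzero entries, then $\rho(v)\le q$, with equality for cheap reads. If $a<q$, there is $\gamma>0$, depending only on $\mu$, such that $\rho(v)\le q-\gamma$ for every nonzero $v$ that is not cheap. For uniform signs one may take $\gamma=\frac18$.*

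*Proof.* For $b,c\ne0$, Cauchy–Schwarz gives
$$\Pr[bX_1+cX_2=z]=\sum_t\mu\{t\}\,\mu\{(z-bt)/c\}\le q.\tag{4}$$
Conditioning on the other coordinates proves $\rho(v)\le q$. Equality for cheap reads is immediate.

Now let $a<q$. Then $\mu$ has a nonzero point mass, since otherwise $q=a^2\le a$. Equality in (4) means that $\mu\{t\}=\mu\{(z-bt)/c\}$ for all $t$. When $z=0$ this forces $|b|=|c|$, because otherwise infinitely many points would carry the same positive mass. The case $b=c$ also requires symmetric point masses. So a two-coordinate read that is not cheap has $\rho<q$.

For fixed $b,c$, equality in (4) holds for at most one $z$, since two values would make $t\mapsto\mu\{t\}$ periodic. As $X_3$ is not constant, it follows that $\Pr[bX_1+cX_2+c'X_3=z]<q$ whenever $bcc'\ne0$.

Apply Lemma 1 to $(X_1,X_2)$ and to $(X_1,X_2,X_3,1)$. The suprema over these two families are attained, so both are below $q$. Conditioning extends the second bound to all reads with at least three nonzero entries. One-coordinate reads have $\rho=a<q$. This gives $\gamma$.

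For uniform signs, a read with at most two nonzero entries never vanishes unless it is cheap. A sum of three signs with nonzero weights takes any given value with probability at most $\frac38$ (Erdős, 1945). ∎

*Proof of Theorem 1.*

**Step 1: the cost of a dictionary.** Suppose $g_i(x)<1$ and $(A_ix)_j\ne0$. Varying $m_i$ while the other masks equal one shows that $\phi_j$ is constant on a nondegenerate interval containing $x_j$. So by (NF), almost surely $g_i(X)=1$ whenever $v_i^\top X\ne0$. Conversely, the gates $\mathbb 1\{v_i^\top x\ne0\}$ are faithful. The least cost of a dictionary is therefore
$$\sum_i\big(1-\rho(v_i)\big).\tag{5}$$
Every term is positive. The reads span $\mathbb R^d$, because the atoms sum to $I_d$.

**Step 2: the optima.** If $a\ge q$, each term of (5) is at least $1-a$. When $a>q$, equality holds only for coordinate reads. This proves (i).

Let $a<q$. Each term is now at least $1-q$, with equality exactly for cheap reads. With symmetric point masses, the cheap reads $e_1+e_2,\ e_1-e_2,\dots,e_{d-1}-e_d$ form a basis. This gives the minimum and the optima in (ii).

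Without symmetry, all cheap reads lie in $\mathbf 1^\perp$. Some read lies outside $\mathbf 1^\perp$ and costs at least $1-\rho_*$, and there are at least $d-1$ others. Hence $G\ge(d-1)(1-q)+1-\rho_*$. Equality holds exactly when that read attains $\rho_*$ and the others are $d-1$ independent differences. Such differences are the edges of a spanning tree. Any spanning tree and any read outside $\mathbf 1^\perp$ do form a basis.

**Step 3: edits in a basis.** Let $U$ have columns $u_i$ and $V$ have rows $v_i^\top$. In a basis $U=V^{-1}$, so $W'=U\operatorname{diag}(t)V$ with $t_i=1-w_i$. The edits are thus exactly the matrices satisfying
$$v_i^\top W'=t_iv_i^\top\quad\text{for all }i,\qquad t\in\mathbb R^d.\tag{6}$$
For a row vector $z$, define a norm by $\|z\|_\mu^2=\mathbb E(zX)^2=\sigma^2\|z\|^2+\nu^2(z\mathbf 1)^2$.

In case (ii), each $j$ occurs in some read $v_i=e_j+\varepsilon e_k$ with $\varepsilon=\pm1$. By (6),
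$$\varepsilon W'_j+(W'_k-e_k^\top)=\varepsilon t_ie_j^\top+(t_i-1)e_k^\top .$$
The right side has Euclidean norm at least $1/\sqrt2$, so the triangle inequality for $\|\cdot\|_\mu$ gives (1).

If $R_j=0$, then $W'_j=0$, so $U_{ji}t_i=0$ for all $i$. Since $\sum_iU_{ji}V_{ij}=1$, some read involving $j$ has $t_i=0$. For its other coordinate $k$, (6) gives $W'_k=0$.

**Step 4: an erasure reaches every vertex.** In case (iii), root the tree at $j$. Write $k^-$ for the parent of $k$, and $t_k$ for the eigenvalue of the edge between them. By (6),
$$W'_k-W'_{k^-}=t_k(e_k-e_{k^-})^\top.\tag{7}$$
Summing along the path from $j$ to $k$ shows that $W'_k-W'_j$ is supported on that path and has entry sum zero. So $e_k^\top-W'_k+W'_j$ has entry sum one and at most $1+\operatorname{dist}(j,k)$ nonzero entries. Its squared $\mu$-norm is at least $\nu^2+\sigma^2/(1+\operatorname{dist}(j,k))$. The triangle inequality gives (2).

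**Step 5: total damage.** Let $W'_j=0$. Put $y_j=1$ and $y_k=1-t_k$ for $k\neq j$. Summing (7) along the path from $j$ to $k$ gives
$$\|W_k'-e_k^\top\|^2=y_k^2+\sum_{l}(y_l-y_{l^-})^2,$$
where $l$ runs over the vertices of that path other than $j$. Let $n_k$ be the size of the subtree rooted at $k$. Every row of $W'$ has sum zero, so
$$\sum_{k\ne j}P_k=(d-1)\nu^2+\sigma^2Q,\qquad Q=\sum_{k\ne j}\big[y_k^2+n_k(y_k-y_{k^-})^2\big].$$

The function $f(n)=\sqrt{n+1}-1$ is concave with $f(0)=0$, hence subadditive. We claim that the terms of $Q$ indexed by the subtree of $k$ sum to at least $f(n_k)y_{k^-}^2$. Write $n=n_k$. By induction and subadditivity, the subtrees of the children of $k$ contribute at least $(\sqrt n-1)y_k^2$. This also holds for a leaf. The whole subtree therefore contributes at least
$$\sqrt n\,y_k^2+n(y_k-y_{k^-})^2\ \ge\ \frac{n}{1+\sqrt n}\,y_{k^-}^2\ \ge\ \frac n{1+\sqrt{n+1}}\,y_{k^-}^2=f(n)\,y_{k^-}^2.$$
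This proves the claim. Summing over the children of $j$ gives $Q\ge f(d-1)=\sqrt d-1$, which is (3).

**Step 6: sharpness.** If $\rho_*=a$, the path $1,2,\dots,d$ together with the read $e_1$ is optimal. By (6), we may set $W'_1=0$ and choose the $y_k$ freely. Minimizing $Q$ from the far end of the path gives $\min Q=Q_{d-1}$, where
$$Q_0=0,\qquad \frac1{Q_n}=\frac1n+\frac1{1+Q_{n-1}}.$$
If $Q_{n-1}\le\sqrt n$, then $1/Q_n\ge1/n+1/(1+\sqrt n)\ge1/\sqrt n$. By induction, $Q_{d-1}\le\sqrt d$. ∎

## B PROOF OF THE OUTPUT BOUND

*Proof of Corollary 2.* For $t>0$, the function $-\phi(-t)$ is $t$ times a Gaussian or logistic tail. It is strictly log-concave, so it takes each value at most twice. This proves the claim about the excluded values of $p$.

Expanding fourth moments shows that every affine function $Y$ of $X$ satisfies $\mathbb EY^4\le M(\mathbb EY^2)^2$, where $M$ depends only on $p$. We use two consequences:

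- By Hölder's inequality, $\|Y\|_2\le\sqrt M\|Y\|_1$.
- By the Paley–Zygmund inequality, $\Pr[Y^2\ge\frac12\mathbb EY^2]\ge1/(4M)$. So for such functions, convergence to zero in probability implies convergence in $L^2$.

Suppose no $c$ exists. Then both output errors tend to zero along a sequence of dimensions, optima, edits and pairs $j\ne k$.

Write $W'_kX=\alpha X_k+Z$, with $Z$ independent of $X_k$. Conditioning on $X_k=1$ gives $\phi(\alpha+Z)\to\phi(1)$ in probability. The function $\phi$ is nonpositive on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Hence $\alpha+Z\to1$ in probability, and so in $L^2$.

Conditioning on $X_k=-1$ gives $\phi(1-2\alpha+o_{\Pr}(1))\to\phi(-1)<0$. Since $\phi$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$, the numbers $\alpha$ stay bounded. Along a subsequence, $1-2\alpha\to y$ with $\phi(y)=\phi(-1)$. Thus
$$\mathbb E\,W'_kX\to p+(1-p)y,$$
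and this limit is nonzero by the hypothesis on $p$.

Since $p\neq\frac12$, Theorem 1(iii) applies, and (7) shows that all rows of $W'$ have the same sum. So $Y=W_j'X$ has the same mean as $W'_kX$. We have $\phi(Y)\to0$ in $L^2$, and $\phi(t)\ge t/2$ for $t\ge0$, so $\mathbb EY_+\to0$. Therefore $\|Y\|_1=2\mathbb EY_+-\mathbb EY$ is bounded, and so is $\|Y\|_2$.

The function $\phi$ is continuous and vanishes only at zero, so tightness gives $Y\to0$ in probability. Then $\mathbb EY\to0$, a contradiction. ∎

## C PROOF OF STABILITY AND THE PRICE OF CONTROL

**Proof idea.** In a basis, a read that vanishes on $x$ also vanishes on the image of $x$ under every edit. Each extra atom removes at most one dimension from these constraints, whatever its coefficient. For the exact price, we set aside $d-s$ atoms and show that the remaining ones still pay for $s$ coordinate reads.

*Proof of Theorem 2.* Suppose there are $d+\delta$ atoms, and let $\mathcal L$ be their linear span. Then
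$$D_j=\min_{E\in\mathcal L}\mathbb E\|(e_je_j^\top-E)X\|^2 .$$

**Step 1: extra atoms remove few constraints.** Fix $x$, and put
$$Z=\{i:v_i^\top x=0\},\qquad F=\operatorname{span}\{v_i:i\in Z\},\qquad F_0=\{z\in F:z^\top u_l=0\text{ for all }l\notin Z\}.$$
The codimension of $F_0$ in $F$ is the rank of the matrix $(v_i^\top u_l)_{i\in Z,\,l\notin Z}$. This is a submatrix of $VU-I_{d+\delta}$. Since $UV=I_d$, the matrix $VU$ is idempotent of rank $d$, so $VU-I_{d+\delta}$ has rank $\delta$.

Write $\Pi$ for orthogonal projection. The nonnegative numbers $\ell_j(x)=\|\Pi_Fe_j\|^2-\|\Pi_{F_0}e_j\|^2$ sum to that codimension. Hence $\sum_j\ell_j(x)\le\delta$.

**Step 2: a bound for each covered behavior.** For $E\in\mathcal L$, the vector $Ex$ is a combination of the $u_l$ with $l\notin Z$, so it is orthogonal to $F_0$. Therefore
$$\|(e_je_j^\top-E)x\|^2\ge x_j^2\|\Pi_{F_0}e_j\|^2\ge\min(x_j^2,1)\|\Pi_Fe_j\|^2-\ell_j(x).$$
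Call $j$ *covered* if it occurs in a cheap read $v$ of the dictionary. When $v^\top x=0$, we have $\|\Pi_Fe_j\|^2\ge\frac12$. Also $\mathbb E[\min(X_j^2,1)\mathbb 1\{v^\top X=0\}]=\theta$. So a covered behavior has $D_j\ge\theta/2-\mathbb E\ell_j(X)$. If $n_0$ behaviors are uncovered, then
$$\sum_j[\theta/2-D_j]_+\le\delta+n_0\theta/2.\tag{8}$$

**Step 3: counting.** Let $b$ be the number of reads that are not cheap. The reads span $\mathbb R^d$, so $n_0\le b$.

With symmetric point masses, (5) and Lemma 2 give $G-G_*\ge\delta(1-q)+b\gamma$. Then (8) proves (i) with $K=\max\{1/(1-q),\theta/(2\gamma)\}$. Uniform signs have $q=\theta=\frac12$ and $\gamma=\frac18$, so $K=2$.

Without symmetry, one of the $b$ reads lies outside $\mathbf 1^\perp$, so $G-G_*\ge\delta(1-q)+(b-1)\gamma$. If $n_0<d$, the cheap reads span at most $d-n_0-1$ dimensions, so $b\ge n_0+1$. If $n_0=d$, then $b\ge d\ge2$. In both cases $n_0\le2(b-1)$. Thus (i) holds with $K=\max\{1/(1-q),\theta/\gamma\}$.

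**Step 4: the price of control.** Let $S$ be a set of $s$ selectively erasable behaviors. Since $\sigma>0$, we have $e_je_j^\top=\sum_iw_{ij}A_i$ for each $j\in S$. Let $\bar u_i$ be the restriction of $u_i$ to the coordinates outside $S$. These vectors span $\mathbb R^{d-s}$, so we can choose $J$ with $(\bar u_i)_{i\in J}$ a basis of that space.

If $s<d$, then $\sum_i\bar u_i(v_i^\top\mathbf 1)=\mathbf 1\ne0$. Some index therefore has $\bar u_i\neq0$ and $v_i^\top\mathbf 1\ne0$, and we choose $J$ to contain it. With or without symmetry, the atoms in $J$ then cost at least $G_*-s(1-q)$. With symmetry this also holds for $s=d$, when $J$ is empty.

By the choice of $J$,
$$\mathbb R^d=\operatorname{span}\{e_j:j\in S\}\oplus\operatorname{span}\{u_i:i\in J\}.$$
Let $T$ be the projection onto the first summand along the second. For $j\in S$,
$$x_je_j=\sum_{i\notin J}w_{ij}(v_i^\top x)\,Tu_i .$$
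Comparing dimensions gives
$$\#\{i\notin J:v_i^\top x\ne0\}\ge\#\{j\in S:x_j\ne0\}.$$
So the atoms outside $J$ cost at least $s(1-a)$. Adding the two costs gives $G\ge G_*+s(q-a)$.

For equality with symmetric point masses, use coordinate atoms on $S$ and an optimum from Theorem 1(ii) on the remaining coordinates. This is possible unless exactly one coordinate remains. ∎

## D PROOF OF THE RELU THEOREM

**Proof idea.** An atom that acts on $x$ can have a zero gate only if it writes to negative coordinates and masking it keeps them nonpositive. In a basis every atom has trace one. This leaves only one kind of atom that can cost less than $\frac12$, and such atoms save the most on disjoint pairs.

*Proof of Theorem 3.*

**Step 1: construction.** On each of $\lfloor d/2\rfloor$ disjoint pairs, use the two atoms $\frac12(e_j\pm e_k)(e_j\pm e_k)^\top$. Set the gate of the difference atom to one when $x_j\ne x_k$, and that of the sum atom to one when $x_j=x_k=1$. Otherwise set them to zero. When $x_j=x_k=-1$, every mask leaves both preactivations nonpositive, so these gates are faithful. Each pair costs $\frac34$.

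A leftover coordinate uses $e_je_j^\top$ with gate $\mathbb 1\{x_j=1\}$, at cost $\frac12$. The total is $G_0$.

**Step 2: spared atoms.** Let $C=d$, so that $VU=I_d$. Consider an atom $uv^\top$, and let $S$ be the support of $u$. Say the atom is *spared* at $x$ if $v^\top x\ne0$ but its gate is zero. Masking this atom alone shows that it can be spared only if
$$x_l=-1\quad\text{and}\quad x_lu_l\,v^\top x\le1\qquad\text{for all }l\in S.\tag{9}$$
Let $f$ be the probability that it is spared. Its cost is at least $1-\rho(v)-f$. Call the atom *saving* if $\rho(v)+f>\frac12$.

We show that a saving atom has a cheap read. Suppose $v$ is not cheap, so that $\rho(v)\le\frac38$. Let $Z=\sum_{l\notin S}v_lX_l$, which is symmetric.

*Case $|S|\ge3$.* Here $f\le\frac18$, so $\rho(v)+f\le\frac12$.

*Case $S=\{j\}$.* Since $u^\top v=1$, we may scale so that $u_j=v_j=1$. Then $\rho(v)=\Pr[Z=1]$. At $x_j=-1$, the value $Z=1$ makes the read vanish, and $Z=-1$ violates (9). So $f\le\frac12(1-2\rho(v))$, and $\rho(v)+f\le\frac12$.

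*Case $S=\{j,k\}$.* Put $h=v_j+v_k$ and $h'=v_j-v_k$. Then
$$\rho(v)=\tfrac12\Pr[Z=h]+\tfrac12\Pr[Z=h'],\qquad f\le\tfrac14(1-\Pr[Z=h]).$$
If $h,h',-h'$ are distinct, then $\Pr[Z=h]+2\Pr[Z=h']\le1$, which gives $\rho(v)+f\le\frac12$.

Otherwise $v_j=v_k$ or $v_jv_k=0$. In either case, $u_jv_j+u_kv_k=1$ gives $\max(u_jh,u_kh)\ge1$. So $h\ne0$, and $Z=-h$ violates (9). Hence $f\le\frac14(1-2\Pr[Z=h])$, and $\rho(v)+f\le\frac14+\frac12\Pr[Z=h']$. This is at most $\frac12$ unless $Z\equiv0$ and $h'=0$, which would make $v$ cheap.

**Step 3: the form of a saving atom.** A saving atom thus has $v=e_j+\varepsilon e_k$ with $\varepsilon=\pm1$. It has $\rho(v)=\frac12$ and $f>0$. Where it is spared, $x_k=\varepsilon x_j$ and $v^\top x=2x_j$. By (9), $2u_j\le1$ and $2\varepsilon u_k\le1$; for an index outside $S$ the inequality is trivial. Since $u_j+\varepsilon u_k=1$, both are equalities. So $j,k\in S$, and (9) gives $x_j=x_k=-1$. Therefore
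$$v=e_j+e_k,\qquad u_j=u_k=\tfrac12.$$

**Step 4: total savings.** View the saving atoms as the edges of a graph, and take a connected component with $n\ge2$ vertices. The vector $u$ of one edge is orthogonal to the read of every other edge, so its entries at the two ends of any other edge are opposite. It is therefore nonzero on the whole component. By (9), an edge can be spared only when all $n$ coordinates equal $-1$.

Two edges sharing a vertex cannot be spared at the same input, because masking both would move the preactivation at that vertex from $-1$ to $1$. The values of $f$ in the component thus sum to at most $\lfloor n/2\rfloor2^{-n}$. Hence
$$G\ \ge\ \frac d2-\sum_{\text{components}}\lfloor n/2\rfloor\,2^{-n}\ \ge\ G_0 .$$
Equality requires $\lfloor d/2\rfloor$ disjoint edges, each with $f=\frac14$ and hence with $S=\{j,k\}$. These are the stated atoms.

For such an atom, (1) follows as in Step 3 of Appendix A. The vector $r=e_j+e_k$ is both a left and a right eigenvector of $W'$, with the same eigenvalue $t$. If $W'_j=0$, then $t=(W'r)_j=0$. So $r^\top W'=0$, and $W'_k=0$. This proves (i).

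**Step 5: arbitrary capacity.** Step 1 gives $G_*\le G_0$ for every $C\ge d$. Fix a faithful decomposition and an input $x$. Let $B=\{j:x_j=1\}$, and let $N(x)$ be the number of positive gates. For an atom with zero gate, $A_ix$ vanishes on $B$. So, as $E$ ranges over the span of the atoms, the restrictions of $Ex$ to $B$ lie in one subspace of $\mathbb R^B$ of dimension at most $N(x)$.

Let $\Pi$ project onto its orthogonal complement in $\mathbb R^B$, and let $E^{(j)}$ attain $D_j$. Then
$$\sum_{j\in B}\|(e_je_j^\top-E^{(j)})x\|^2\ \ge\ \sum_{j\in B}\|\Pi e_j\|^2\ \ge\ |B|-N(x).$$
Each squared norm on the left is an even function of $x$, so its expectation on the event $x_j=1$ contributes $D_j/2$. Taking expectations gives $\frac12\sum_jD_j\ge\frac d2-G$, which proves (ii). ∎
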